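# Finite Field Multi-Way Relay Networks: The Cut-Set Bound Is Tight for All Users and Noises Exactly on Block Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite field adder networks are studied, where each node of a connected undirected graph receives the sum of its neighbours' inputs plus independent noise, and a set of users exchange all their messages. Ong, Johnson, and Kellett showed that the cut-set bound is achievable on a star whose leaves are the users. Here the capacity region is derived for every network in which each relay is a cut vertex. It is then shown that, over any fixed finite field, the cut-set bound is achievable for all placements of the users and all noise distributions if and only if the graph is a block graph. Finally, for two users joined by $k$ parallel relays, the ratio of the cut-set bound to the capacity is shown to have supremum exactly $k$ over all fields and noise distributions.

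## I. Introduction

We study full data exchange in a network where transmissions are broadcast, interfere additively over a finite field, and are corrupted by noise. The connections are described by a graph. Some nodes are users, and the others are relays, which have no messages and are not required to decode any.

The star with a relay at its centre is the finite field adder multi-way relay channel. Ong, Johnson, and Kellett [1], [2] proved that its capacity region equals the cut-set bound for every noise distribution. Their strategy is *functional-decode-forward* (FDF): the relay decodes a linear function of the messages, and the users recover that function by joint source-channel decoding [3]. Ong [7] also treated three mutually connected users without a relay.

For general topologies, the cut-set bound is known to be achievable for single-source multicast when (i) the network is linear and noiseless [4], or (ii) it has additive interference and noise, but a node can send separately on each outgoing link [5], [6]. With both broadcast and noise, the bound can fail. Examples include diamond channels with separate relay links [8] and primitive relay channels [9]–[11]. In Gaussian networks, the additive gap can grow with the number of nodes [12], and the capacity can even be uncomputable [13].

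In this paper, we determine the graphs to which the theorem of [1] extends. A *block graph* is a connected graph in which every maximal 2-connected subgraph is complete. Trees and complete graphs are examples. For undirected networks with independent noises and full data exchange, we prove the following.

1. If every relay is a cut vertex, the cut-set bound is the capacity region (Theorem 3). This covers chains and trees of relays, and arbitrary graphs in which all nodes are users.
2. Over any fixed finite field, the bound is tight for all user sets and all noise distributions exactly on block graphs (Theorem 4).
3. With two users and $k$ parallel relays, a fraction $1/k$ of the bound is always achievable. No larger fraction holds for all fields and noises (Theorem 5).

The converses allow every node to use all its past received signals. The third result contrasts with the symmetric Gaussian diamond network, where the ratio is bounded independently of the number of relays [14].

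Sec. II gives the model and Sec. III the upper bound. Sec. IV constructs a linear code, from which Sec. V obtains the capacity region. Sec. VI characterizes the graphs, and Sec. VII compares the capacity with the cut-set bound for parallel relays.

## II. Network Model

Let $G=(V,E)$ be a finite connected simple graph, and write $u\sim v$ for adjacency. At least two nodes are *users*, and the rest are *relays*. Let $\mathcal F$ be a field with $q$ elements. In each channel use, node $v$ sends $X_v\in\mathcal F$ and receives
$$Y_v=\sum_{u\sim v}X_u+N_v. \tag{1}$$
The noises are independent across nodes and i.i.d. in time. Logarithms are to base 2, and $C_v=\log q-H(N_v)$.

The users have independent uniform messages $W_v$ of rates $R_v$. Each input of a node is a function of its past received signals and its message, if it has one. A rate tuple is *achievable* if every user can decode all messages with vanishing average error probability. The *capacity region* is the closure of the set of achievable tuples. We put $R_v=0$ for relays and $R(S)=\sum_{v\in S}R_v$.

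A node $v$ is a *cut vertex* if $G-v$ is disconnected. A *block* is a maximal connected subgraph with no cut vertex of its own. We use two standard facts:

- Joining each node to each block that contains it gives a tree.
- The blocks containing $v$ correspond bijectively to the components of $G-v$, and $v$ has the same neighbours in a block as in the corresponding component.

## III. A Capacity Upper Bound

The *cut-set region* consists of the nonnegative tuples satisfying
$$R(S)\le I(X_S;Y_{S^c}\mid X_{S^c}) \tag{2}$$
for every $S\subset V$ whose complement contains a user, with the inputs independent and uniform. It contains the capacity region [18, Ch. 18].

No other input law need be considered. If $A$ is the adjacency matrix across the cut, the mutual information is at most $H(AX_S+N_{S^c})-H(N_{S^c})$. Adding an independent uniform vector to $X_S$ cannot decrease this expression, and turns it into the value for uniform inputs.

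**Theorem 1.** *Suppose that every relay is a cut vertex. Every tuple in the cut-set region satisfies*
$$R(V)-R_v\le C_v\quad\text{for each user }v, \tag{3}$$
$$R(V)-R(K)\le C_v\quad\text{for each relay }v\text{ and component }K\text{ of }G-v. \tag{4}$$

*Proof of Theorem 1.* If $v$ is the only node of $S^c$ with a neighbour in $S$, the right side of (2) is $C_v$. Taking $S^c=\{v\}$ gives (3), and taking $S^c=K\cup\{v\}$ gives (4). The second cut is admissible because a node of $K$ farthest from $v$ is not a cut vertex, and is therefore a user. ∎

## IV. A Linear Code for the Noiseless Adder Network

In this section and the next, every relay is a cut vertex. To remove its noise, a node must receive few unknown dimensions, so the signals reaching it must be aligned. The difficulty is that each transmission reaches several nodes and must be aligned at all of them. We first design a code for separate links, and then reproduce it exactly on the adder network.

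### A. A Code for Separate Links

Fix integers $m_v\ge0$, with $m_v=0$ for relays. Write $m(S)=\sum_{v\in S}m_v$ and $m=m(V)$. Define
$$r_v=\begin{cases}m-m_v,&v\text{ a user},\\ m-\min_K m(K),&v\text{ a relay},\end{cases}\qquad d_v=r_v+m_v,$$
where $K$ ranges over the components of $G-v$. For a relay there are at least two such components. Hence
$$r_v\ge m(K)\quad\text{for every node }v\text{ and component }K\text{ of }G-v, \tag{5}$$
$$d_v=m\ \text{ for users},\qquad d_v\ge m/2\ \text{ for relays}. \tag{6}$$

We use the algebraic formulation of network coding in [15]. For each ordered adjacent pair, let $P_{vu}$ be an $r_v\times d_u$ matrix of indeterminates, with no indeterminate used twice. Let $\mathbb K$ be the field of rational functions over $\mathcal F$ in all these indeterminates. Let $\mathcal O=\mathbb K[[D]]$ be the ring of power series in a delay variable $D$.

Given message streams $w_v\in\mathcal O^{m_v}$, define
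$$a_v=\sum_{u\sim v}P_{vu}z_u\in\mathcal O^{r_v},\qquad z_v=(Da_v,\,w_v)\in\mathcal O^{d_v}. \tag{7}$$
These equations have a unique solution, computed one coefficient at a time. It has the form $z_v=Z_vw$, where $w\in\mathcal O^m$ collects all messages. The coefficients of $Z_v$ are polynomials in the indeterminates.

**Lemma 1.** *For every user $t$, the $m\times m$ matrix $Z_t$ has nonzero determinant.*

*Proof of Lemma 1.* Give each node $v$ a set of $r_v$ receive slots and $m_v$ source slots. Whenever $u\sim v$, draw an arc from every slot of $u$ to every receive slot of $v$. Let $\mathcal X$ be a set of slots meeting every path, including paths of length zero, from a source slot to a slot of $t$. We claim that $|\mathcal X|\ge m$.

Call a node *blocked* if all its receive slots are in $\mathcal X$. If $t$ is blocked, all $m$ of its slots are in $\mathcal X$.

Otherwise, let $\mathcal T$ be the component of $t$ among the unblocked nodes, and let $\mathcal B$ be the set of its outside neighbours. Every node of $\mathcal B$ is blocked, and every source slot in $\mathcal T\cup\mathcal B$ belongs to $\mathcal X$. So
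$$|\mathcal X|\ge m(\mathcal T)+\sum_{v\in\mathcal B}d_v.$$
If $\mathcal B$ is empty, then $\mathcal T=V$ and the claim follows. If $\mathcal B$ contains a user or two relays, it follows from (6). If $\mathcal B$ is a single relay $v$, then $\mathcal T$ is a component of $G-v$, and it follows from $d_v\ge m-m(\mathcal T)$.

By Menger's theorem, $m$ disjoint paths join the source slots to the slots of $t$. Set the indeterminates on their arcs to 1 and all others to 0. Then $Z_t$ becomes a permutation matrix times a diagonal matrix of powers of $D$. Thus $\det Z_t\ne0$. ∎

### B. Reproducing the Code on the Adder Network

Call a matrix over $\mathcal O$ *split* if its constant term has full column rank. Equivalently, its columns extend to a matrix invertible over $\mathcal O$. Products of split matrices are split. All modules below are free of finite rank.

**Lemma 2.** *Suppose that each vertex and each edge of a finite tree carries an $\mathcal O$-module, and that each edge module has split maps into the modules of its two endpoints. Then, for some $M$, there are split maps from all vertex modules into $\mathcal O^M$ such that the two induced maps on each edge module agree.*

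*Proof of Lemma 2.* Start with the identity map at one vertex, and add leaves one at a time. The module at a new leaf is the direct sum of the image of its edge module and some $\mathcal O^j$. Enlarge $\mathcal O^M$ to $\mathcal O^M\oplus\mathcal O^j$. Map the first summand as prescribed by the other endpoint, and map the second identically onto the new coordinates. All maps remain split. ∎

**Theorem 2.** *There are an integer $M$ and matrices $T_v,Q_v,L_v$ over $\mathcal O$, each with $M$ rows and with $Q_v$ split, such that the solution of (7) satisfies*
$$\sum_{u\sim v}T_uz_u=Q_va_v+L_vz_v\qquad\text{for all }v\text{ and all }w. \tag{8}$$

*Proof of Theorem 2.* Fix a node $v$ and a component $K$ of $G-v$. Stack the vectors $z_u$, for the neighbours $u$ of $v$ in $K$, into $z_K$. Place the corresponding matrices $P_{vu}$ side by side to form $P_K$. Solving the equations (7) for the nodes of $K$ gives
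$$z_K=\Phi_Kw_K+\Psi_Kz_v, \tag{9}$$
where $w_K$ collects the messages in $K$. The second term is the echo of $v$'s own stream.

The matrix $\Phi_K$ has $m(K)$ columns. Its entries lie in $\mathbb K'[[D]]$, where $\mathbb K'$ is generated by the entries of the matrices $P_{uu'}$ with $u\in K$. The Smith normal form over this ring gives $\Phi_K=\Gamma_K\Phi'_K$, where $\Gamma_K$ is split and has $e\le m(K)$ columns.

The entries of $P_K$ are algebraically independent over $\mathbb K'$, and $e\le r_v$ by (5). Some substitution for $P_K$ over $\mathbb K'$ therefore gives $P_K\Gamma_K(0)$ rank $e$. It follows that $P_K\Gamma_K$ is split.

We apply Lemma 2 to the tree of nodes and blocks. Assign
$$\Lambda_v=\mathcal O^{d_v}\oplus\mathcal O^{r_v}\ \text{ to node }v,\qquad \Lambda_B=\bigoplus_{u\in B}\mathcal O^{d_u}\ \text{ to block }B.$$
If $B$ contains $v$ and corresponds to the component $K$, assign $\mathcal O^{d_v}\oplus\mathcal O^e$ to the edge $(v,B)$. Map an element $(z,\xi)$ of this module

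- to $(z,P_K\Gamma_K\xi)$ in $\Lambda_v$, and
- to the element of $\Lambda_B$ that has $z$ in position $v$, has $\Gamma_K\xi$ in the positions of the neighbours of $v$, and is zero elsewhere.

Both maps are split. Write the resulting map $\Lambda_v\to\mathcal O^M$ as $[\,T_v\ \ Q_v\,]$. Then $Q_v$ is split.

Taking $\xi=0$ on every edge at $B$ shows that the map on $\Lambda_B$ acts as $T_u$ in each position $u$. Taking $z=0$ on the edge $(v,B)$ now gives
$$T_K\Gamma_K=Q_vP_K\Gamma_K,$$
where $T_K$ consists of the matrices $T_u$ for the neighbours of $v$ in $K$. By (9),
$$\sum_{u\sim v}T_uz_u-Q_va_v=\sum_K(T_K-Q_vP_K)z_K=\sum_K(T_K-Q_vP_K)\Psi_K\,z_v.$$
This defines $L_v$ and proves (8). ∎

## V. Functional-Decode-Forward with Side Information at Every Node

Fix a tuple satisfying (3) and (4), and small $\epsilon,\theta>0$. Put $m_v=\lfloor(1-\epsilon)R_v/\theta\rfloor$. Then
$$\theta r_v\le(1-\epsilon)C_v\quad\text{for all }v. \tag{10}$$
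By Lemma 1, there are an integer $\Delta$ and matrices $\Theta_t$ over $\mathcal O$ such that $\Theta_tZ_t=D^\Delta I$ for all users $t$.

We use $J>\Delta$ frames of $n$ channel uses each. Modulo $D^J$, the matrices above involve only finitely many rational functions. Choose values for the indeterminates in a finite extension $\mathcal F'$ of $\mathcal F$ so that no denominator vanishes and every $Q_v(0)$ retains full column rank. All the identities then hold over $\mathcal F'$ modulo $D^J$. We write $x[\tau]$ for the coefficient of $D^\tau$ in $x$.

### A. Encoding

Let $\mathcal S=(\mathcal F')^\nu$, where $\nu=\lfloor n\theta/\log|\mathcal F'|\rfloor$. We run $\nu$ copies of the code in parallel, so that each coordinate lies in $\mathcal S$. User $v$ places its message in $w_v[0],\dots,w_v[J-\Delta-1]\in\mathcal S^{m_v}$ and sets the later coefficients to zero.

Choose one $\mathcal F$-linear map $\mathbb G:\mathcal S^M\to\mathcal F^n$ uniformly at random, for use by all nodes. Suppose that before frame $\tau$, each node $v$ knows $a_v[0],\dots,a_v[\tau-1]$. By (7), it then knows $z_v[0],\dots,z_v[\tau]$. It sends
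$$\boldsymbol X_v=\mathbb G\big((T_vz_v)[\tau]\big).$$

### B. Decoding

By (8), node $v$ receives $\mathbb G\big((Q_va_v+L_vz_v)[\tau]\big)+\boldsymbol N_v$. After subtracting the terms that it knows, it has
$$\mathbb G\big(Q_v(0)a_v[\tau]\big)+\boldsymbol N_v.$$
If $r_v=0$, there is nothing to decode. Otherwise $C_v>0$, and the node looks for the unique value of $a_v[\tau]$ that leaves a typical noise sequence.

Since $Q_v(0)$ is injective, each wrong value leaves a sequence that is uniform over the choice of $\mathbb G$. By (10), the error probability of this step, with correct inputs supplied to it, is at most
$$o(1)+2^{n(\theta r_v-C_v+o(1))}\longrightarrow0.$$
A union bound over the $J|V|$ steps shows that, for some sequence of maps $\mathbb G$, all steps succeed with probability tending to one. User $t$ then computes $\Theta_tz_t=D^\Delta w$ modulo $D^J$ and obtains every message.

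### C. The Capacity Region

As $n\to\infty$, the rate of user $v$ tends to $(1-\Delta/J)\theta m_v$. Letting first $J\to\infty$ and then $\theta,\epsilon\to0$, and using Theorem 1, we obtain the following.

**Theorem 3.** *If every relay is a cut vertex, then for every finite field and all noise distributions, the capacity region equals the cut-set region and is given by (3) and (4).*

*Remark 1.* On a star whose leaves are the users, the components in (4) are the individual users, and we recover the region of [1].

*Remark 2.* The rate of the common code $\mathbb G$ may exceed $\log q$. Decoding succeeds because each node, including each relay, first uses what it already knows.

## VI. The Graphs on Which the Cut-Set Bound Is Always Tight

**Theorem 4.** *Fix any finite field and any connected graph $G$ with at least two nodes. The capacity region equals the cut-set region for all user sets and all noise distributions if and only if $G$ is a block graph. On every other graph, equality fails for some choice of two users and noise distributions.*

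### A. Block Graphs

In a block graph, a node that is not a cut vertex has pairwise adjacent neighbours, so any path through it can bypass it. Deleting it leaves a block graph, and does not change which remaining nodes are separated by any remaining node.

Delete such relays repeatedly, by making them send zero, until every relay in the remaining graph $G'$ is a cut vertex. The region of Theorem 3 for $G'$ is achievable in $G$. For each remaining relay $v$, the graphs $G-v$ and $G'-v$ partition the users in the same way. Hence every constraint of that region is also a cut-set constraint of $G$, as in the proof of Theorem 1. The two regions therefore coincide.

### B. A Choice of Users and Noises on Any Other Graph

Suppose that some block is not complete. It contains distinct nonadjacent nodes $s,t$ with a common neighbour $a$, and a path $s,b_1,\dots,b_\ell,t$ that avoids $a$. Choose such a configuration with $\ell\ge1$ minimal. The path is then induced. If $\ell\ge2$, no $b_i$ is adjacent to $a$, since otherwise $(s,b_i)$ or $(b_i,t)$ would give a shorter configuration.

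Let $s$ and $t$ be the only users, and choose the noises as follows.

- Node $s$ and all nodes outside the configuration have uniform noise.
- Nodes $b_2,\dots,b_\ell$ are noiseless.
- Nodes $a$ and $b_1$ have the same noise law $P$, the equal mixture of the point mass at zero and the uniform law.
- Node $t$ has a mixture of the same two laws, with weights chosen so that $C_t=I(X;X+N_a,X+N_{b_1})$ for uniform $X$.

Given $X+N_a$, the variable $X$ has full support, and the translates of $P$ are distinct. The second observation is therefore informative, so $C_t>C_a$.

The pair $(R_s,R_t)=(C_t,0)$ belongs to the cut-set region. To see this, let $s\in S$ and $t\notin S$. If $S$ contains $a$ or $b_\ell$, the cut has value at least $C_t$. If it contains some $b_i$ but not $b_\ell$, then a noiseless node outside $S$ has a neighbour in $S$, and the value is at least $\log q$. In the remaining case, the value is at least $I(X_s;Y_a,Y_{b_1}\mid X_{V\setminus\{s\}})=C_t$.

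### C. The Converse

We show that $R_s$ is bounded away from $C_t$. Comparing statistically identical receivers by concentration of measure is an idea from [9], [10]. Here the relays also hear the destination, and possibly each other, so we apply it to an interactive transcript.

Consider any code of length $n$. Bold symbols denote length-$n$ sequences. The outputs of the nodes with uniform noise are independent of the messages and of the other noises. Fix these outputs and $W_t$ at values that do not increase the error probability at $t$. Then $\boldsymbol X_s$ is a function of $W=W_s$, and the outside nodes send constants, which we subtract. Define
$$\boldsymbol A=\boldsymbol X_s+\boldsymbol N_a,\qquad \boldsymbol B=\boldsymbol X_s+\boldsymbol N_{b_1},$$
$$\Pi_\tau=(X_a[\tau],X_{b_\ell}[\tau]),\qquad S_\tau=X_a[\tau]+X_{b_\ell}[\tau],\qquad \Pi=\Pi^n.$$

Node $t$ receives $S_\tau+N_t[\tau]$. By the adjacencies in Sec. VI-B and induction on time,
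$$X_a[\tau]=f_\tau(\boldsymbol A,\Pi^{\tau-1},N_t^{\tau-1}),\qquad X_{b_\ell}[\tau]=g_\tau(\boldsymbol B,\Pi^{\tau-1},N_t^{\tau-1}) \tag{11}$$
for some functions $f_\tau,g_\tau$. For fixed noise at $t$, the pairs $(\boldsymbol A,\boldsymbol B)$ that produce a given prefix of $\Pi$ thus form a product set. This is the usual rectangle property of communication protocols.

*Step 1: near rate $C_t$, the transcript contains little relay noise.* Put $\epsilon=C_t-I(W;\boldsymbol Y_t)/n$ and $\Omega_\tau=(W,\Pi^{\tau-1},N_t^{\tau-1})$. Since $\Omega_\tau$ determines $(W,Y_t^{\tau-1})$,
$$I(W;\boldsymbol Y_t)\le n\log q-\sum_\tau H(Y_t[\tau]\mid\Omega_\tau)=nC_t-\sum_\tau I(S_\tau;Y_t[\tau]\mid\Omega_\tau).$$
The last sum is therefore at most $n\epsilon$.

The translates of the law of $N_t$ are distinct, so $I(X;X+N_t)$ vanishes only for constant $X$. By compactness, for every $\gamma>0$ there is a $\lambda$ such that $H(X)\le\gamma+\lambda I(X;X+N_t)$ for all input laws. Hence
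$$\sum_\tau H(S_\tau\mid\Omega_\tau)\le n(\gamma+\lambda\epsilon).$$

The sequences $\boldsymbol A$ and $\boldsymbol B$ are independent given $(W,N_t^{\tau-1})$. By the rectangle property, they remain independent given $\Omega_\tau$, and so are the two entries of $\Pi_\tau$. Each entry therefore has conditional entropy at most that of their sum. It follows that
$$H(\Pi\mid W,\boldsymbol N_t)\le\sum_\tau H(\Pi_\tau\mid\Omega_\tau)\le n\beta,\qquad \beta=2(\gamma+\lambda\epsilon). \tag{12}$$

*Step 2: one relay's observation nearly determines the transcript.* We use Marton's inequality [16]: a law with relative entropy $\eta$ bits from a product law on $n$ letters can be coupled to it with expected Hamming distance at most $\sqrt{n\eta\ln2/2}$.

Let $\Omega=(W,\boldsymbol N_t,\Pi)$. By (12), both $I(\boldsymbol N_a;\Omega)$ and $I(\boldsymbol N_{b_1};\Omega)$ are at most $n\beta$. For each value of $\Omega$, couple the two conditional noise laws to $P^n$, and hence to each other, and add $\boldsymbol X_s$ to both. This gives sequences $\boldsymbol A',\boldsymbol B'$ whose individual laws given $\Omega$ are those of $\boldsymbol A,\boldsymbol B$. By Jensen's inequality, their expected Hamming distance is at most $n\delta$, where $\delta=\sqrt{2\beta}$.

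By the rectangle property, running (11) on $(\boldsymbol A',\boldsymbol B',\boldsymbol N_t)$ reproduces $\Pi$. If $\delta\le1/2$, we obtain
$$\begin{aligned}
n(C_t-\epsilon)\le I(W;\Pi\mid\boldsymbol N_t)&\le I(W;\boldsymbol A'\mid\boldsymbol N_t)+H(\boldsymbol B'-\boldsymbol A')\\
&\le n\big(C_a+h(\delta)+\delta\log q\big),
\end{aligned}$$
where $h$ is the binary entropy function.

Since $C_t>C_a$, choosing $\gamma$ small forces $\epsilon\ge\epsilon_0$, for some $\epsilon_0>0$ independent of the code and its length. Fano's inequality gives $R_s\le C_t-\epsilon_0$. This completes the proof of Theorem 4. ∎

## VII. Comparison with the Cut-Set Bound for Parallel Relays

Now let $G=K_{2,k}$ with $k\ge2$. Two users $s,t$ are each adjacent to relays $1,\dots,k$, and there are no other edges. The case of one relay is the two-user channel of [1].

**Theorem 5.** *On this network:*

*(i) For every field and all noise distributions, the capacity region contains $1/k$ times the cut-set region.*

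*(ii) For every integer $c\ge2$, there are a field of characteristic two and noise distributions such that the cut-set region contains the pair $R_s=R_t=kc-k-2$, while every achievable pair satisfies*
$$R_s,\,R_t\le c+2+2k\log(4k^2c+4). \tag{13}$$

Letting $c\to\infty$ shows that the factor $1/k$ in (i) cannot be improved.

For (i), the cut-set bound gives $R_s\le\min\{C_t,\sum_jC_j\}$ and $R_t\le\min\{C_s,\sum_jC_j\}$. By [1], using only the best relay achieves the same region with $\max_jC_j$ in place of $\sum_jC_j$. We prove (ii) in the next three subsections.

### A. The Noise Distributions

Let $\rho=k^2c$, and let $q$ be a large power of two. There is a set $Z\subset\mathcal F$, of density $\alpha=2^{-C}$ with $|C-c|\le1$, such that
$$\Big|\bigcap_{i=1}^j(x_i+Z)\Big|\le2\alpha^jq\quad\text{for all }j\le\rho+1\text{ and distinct }x_1,\dots,x_j. \tag{14}$$
Indeed, include each element independently with probability $2^{-c}$. Each intersection has mean size $2^{-cj}q$, and changing one membership changes its size by at most $j$. The bounded differences inequality and a union bound over polynomially many tuples show that, with high probability as $q\to\infty$, all these sizes are $1+o(1)$ times their means.

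Give every relay noise uniform on $Z$. Write $\mathcal F=\mathcal F_0\oplus\mathcal F_1$ as an additive group, with $|\mathcal F_1|=2^{kc}$, and give both users noise uniform on $\mathcal F_0$. Then $C_s=C_t=kc$.

Consider a cut with $s\in S$ and $t\notin S$. If $S$ contains a relay, its value is at least $kc$. Otherwise its value is $I(X;X+N_1,\dots,X+N_k)$ for uniform $X$. When the $k$ outputs are distinct, (14) leaves at most $2\alpha^kq$ possible inputs, since $-Z=Z$. The outputs fail to be distinct with probability at most $k^2/|Z|$. For large $q$, the value is therefore at least $kC-2\ge kc-k-2$. The reverse direction is symmetric.

### B. An Entropy Comparison

The next lemma allows the noise to depend on the input, as it does under feedback. Put $\kappa=\log(4\rho+4)$.

**Lemma 3.** *Let $\boldsymbol X\in\mathcal F^n$, $\boldsymbol N\in Z^n$, and a finite random variable $M$ have any joint law. Let $\boldsymbol N_0$ be uniform on $Z^n$ and independent of them. Then*
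$$-n\kappa\le H(\boldsymbol X+\boldsymbol N_0\mid M)-H(\boldsymbol X+\boldsymbol N\mid M)\le n\kappa+\Big(1+\frac1\rho\Big)\big(n\log|Z|-H(\boldsymbol N\mid\boldsymbol X,M)\big).$$

*Proof of Lemma 3.* First let $n=1$ and let $M$ be constant. Write $p$ for the law of $X$, and put
$$Y=X+N,\quad Y_0=X+N_0,\quad \eta=\log|Z|-H(N\mid X),$$
$$\mu(x)=\max\{p(x),\alpha\},\quad g=-\mathbb E\log\mu(X).$$
It suffices to prove
$$g-(1+1/\rho)\eta-(\kappa-1)\le H(Y)-\log|Z|\le g+1, \tag{15}$$
because (15) also applies to $Y_0$, with $\eta=0$.

For the upper bound, use the law $r(y)=\frac12(1/q+\Pr\{Y_0=y\})$. If $y\in x+Z$, then $r(y)\ge\mu(x)/(2|Z|)$. Thus $H(Y)\le-\mathbb E\log r(Y)\le\log|Z|+g+1$.

For the lower bound, let $b(x)=p(x)/\mu(x)$ and $f(y)=\sum_{x:\,y\in x+Z}b(x)$. The weights $b(x)/f(y)$ form a law on the inputs compatible with $y$. Bounding $H(X\mid Y)$ by cross-entropy gives
$$I(X;Y)\ge g-\mathbb E\log f(Y).$$
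The relative entropy of $(X,Y)$ from $(X,Y_0)$ is $\eta$. The variational inequality for relative entropy gives
$$\rho\,\mathbb E\log f(Y)\le\eta+\log\mathbb E f(Y_0)^\rho.$$

To bound this moment, condition on $X=x_0$ and expand over $x_1,\dots,x_\rho$. If $x_0,\dots,x_\rho$ take $j$ distinct values, (14) bounds the corresponding term by $2\alpha^{j-1}\prod_{i\ge1}b(x_i)$. At position $i$, repeats of earlier values have total weight at most $i$, since $b\le1$. New values have total weight at most $\alpha\sum_xb(x)\le1$. Hence
$$\mathbb E f(Y_0)^\rho\le2\prod_{i=1}^\rho(i+1)\le2(\rho+1)^\rho.$$
So $I(X;Y)\ge g-\eta/\rho-(\kappa-1)$. Adding $H(Y\mid X)=\log|Z|-\eta$ proves (15).

For general $n$, put $\boldsymbol Y=\boldsymbol X+\boldsymbol N$ and $\boldsymbol Y_0=\boldsymbol X+\boldsymbol N_0$. Replacing the letters of $\boldsymbol Y$ by those of $\boldsymbol Y_0$ one at a time gives
$$H(\boldsymbol Y_0\mid M)-H(\boldsymbol Y\mid M)=\sum_\tau\big(H(Y_0[\tau]\mid U_\tau)-H(Y[\tau]\mid U_\tau)\big),$$
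where $U_\tau=(M,Y_0^{\tau-1},Y_{\tau+1}^n)$. Apply the one-letter result given each value of $U_\tau$. The lemma follows from
$$\sum_\tau H(N[\tau]\mid X[\tau],U_\tau)\ge\sum_\tau H(N[\tau]\mid\boldsymbol X,M,N_{\tau+1}^n)=H(\boldsymbol N\mid\boldsymbol X,M).\qquad ∎$$

### C. The Rate Bound

Consider any code of length $n$. The $\mathcal F_0$-components of the users' outputs are independent of the messages and the relay noises. Fix these components and $W_t$ without increasing the error probability at $t$, and write $W=W_s$.

Let $M_j$ be the $\mathcal F_1$-component of the sequence sent by relay $j$, and let $\Pi=(M_1,\dots,M_k)$. Then $H(\Pi)\le nk^2c=n\rho$. The outputs of both users are functions of $\Pi$, so $\boldsymbol X=\boldsymbol X_s+\boldsymbol X_t$ is a function of $(W,\Pi)$. Also, $M_j$ is a function of $\boldsymbol Y_j=\boldsymbol X+\boldsymbol N_j$.

Following the auxiliary receiver approach of [17], [11], introduce $\boldsymbol Y_0=\boldsymbol X+\boldsymbol N_0$, where $\boldsymbol N_0$ is fresh noise uniform on $Z^n$. Using both sides of Lemma 3,
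$$\begin{aligned}
H(M_j\mid\boldsymbol Y_0)&=\big[H(\boldsymbol Y_0\mid M_j)-H(\boldsymbol Y_j\mid M_j)\big]+\big[H(\boldsymbol Y_j)-H(\boldsymbol Y_0)\big]\\
&\le2n\kappa+(1+1/\rho)\,I(\boldsymbol N_j;W,\Pi).
\end{aligned}$$
The relay noises are independent of each other and of $W$, so
$$\sum_jI(\boldsymbol N_j;W,\Pi)\le I(\boldsymbol N_1,\dots,\boldsymbol N_k;W,\Pi)\le H(\Pi\mid W).$$
Moreover, $I(\Pi;\boldsymbol Y_0)\le n\log q-n\log|Z|=nC$. Therefore
$$\begin{aligned}
I(W;\Pi)&\le I(\Pi;\boldsymbol Y_0)+\sum_jH(M_j\mid\boldsymbol Y_0)-H(\Pi\mid W)\\
&\le nC+2kn\kappa+H(\Pi\mid W)/\rho\\
&\le n(c+2+2k\kappa).
\end{aligned}$$
Fano's inequality gives (13) for $R_s$, and symmetry gives it for $R_t$. This completes the proof of Theorem 5. ∎

### D. Discussion

The property of the star that makes FDF optimal for all noises is that its relay is a cut vertex. At such a node, the signal from each side consists of that side's messages and an echo that the node can compute. The alignment conditions then lie along a tree and can be met together.

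When two relays lie on alternative routes, the cut-set bound credits them with pooling their noisy observations. Theorem 4 shows that this gain cannot always be fully realized. Theorem 5 shows that, over large fields, almost all of it can be lost.

Theorem 4 classifies graphs, and does not classify individual placements of users on a graph. That finer classification remains open, as does the worst-case ratio for $k$ parallel relays over a fixed field.
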